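# A Face Sampling Algorithm for Non-degenerate Convex Hulls and Vertex Enumeration in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a randomized algorithm that lists the $v$ vertices of a polyhedron in $R^d$, given a non-degenerate system of $n$ inequalities and one vertex. Dually, it lists the $v$ facets of the convex hull of $n$ points when every facet contains exactly $d$ of them. The reverse search method of Avis and Fukuda takes $O(ndv)$ time and $O(nd)$ space. Seidel's method has a cost per vertex that is logarithmic in $n$, but its storage can be exponential in $d$. We obtain an amortized cost per vertex that is polynomial in $d$ and $\log n$, in polynomial space:

(a) The expected time is $O(d^4v\log^2 n+n\Lambda)$ and the space is $O(d^2n^2\Lambda)$, where $\Lambda$ is the cost of one lexicographic linear program. A recent strongly polynomial algorithm for linear programming gives $\Lambda=nd^{O(1)}$ for real data.

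(b) Each vertex is printed exactly once, whatever the random choices.

(c) For fixed $d$, a deterministic variant takes $O(n^2+v\log n)$ time and $O(n^3)$ space.

(d) For $L$-bit integer data, $L\ge\log_2 n$, and any $n\le S\le n^3$, a variant takes expected time $n\sqrt v+v\sqrt{n^3/S}$ and space $S$, up to factors polynomial in $d$ and $L$.

The method sweeps a random family of faces that have few vertices, and uses reverse search for the edges that this family misses.

## 1. Introduction

This paper treats two problems that are equivalent under duality: listing the $v$ vertices of a polyhedron given by $n$ inequalities in $R^d$, and listing the $v$ facets of the convex hull of $n$ points. We consider only non-degenerate inputs. Avis and Fukuda [3] solved both problems in $O(ndv)$ time and $O(nd)$ space. Since $v$ can be exponential in $d$, much of the value of their method lies in a space bound that does not involve $v$. We keep this property, with a larger polynomial, and replace the factor $n$ in the cost per vertex by $d^3\log^2 n$. Our time bound is an expected one and has an additive term independent of $v$. The precise results are Theorems 4.3, 4.4 and 4.6. We begin with an informal account.

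A pivoting method spends its time on the ratio test, which reads all $n$ inequalities to find the far end of an edge. Seidel [17] showed how to avoid this test by sweeping a hyperplane across the polyhedron and storing the edges that it meets. A vertex with two descending edges can be predicted from the stored edges. At most $n$ vertices have only one descending edge, and linear programming finds these in advance. The drawback is that the number of stored edges can be comparable to $v$.

We therefore sweep only faces with few vertices. If a sweep exceeds its allowance, we abandon it and try facets of the face instead. Each attempt requires $n$ new linear programs, which may be far more work than a small facet deserves. However, the face that was abandoned is known to have many vertices, and the work can be charged to them.

In fixed dimension this is enough. In general it fails, because a vertex lies in $2^d$ faces and may be met in a great many sweeps. So we descend from a face of dimension $k$ into each facet only with probability $1/(k-1)$. An edge of the face lies in $k-1$ of these facets, so on average it is passed down once. We show that a given edge reaches a successful sweep with probability at least $1/d$. After about $d\ln n$ repetitions, an expected fraction of at most $1/n$ of the edges has been missed, and for these we can afford the ratio test. The random choices are read from small tables. Hence we can compute, from the indices that define an edge, whether the sampling accounts for it and which sweep is responsible. No record of the output is needed.

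Earlier methods fall into two groups. Those in the first group insert the inequalities one at a time. They include the double description method and Chazelle's algorithm [5], which is optimal in the worst case for fixed $d$ but is not output sensitive. Those in the second group move along edges. Dyer [9] stores the vertices visited and takes $O(nd^2v)$ time. Reverse search [3] removes this storage and remains the standard method of its kind (see [2] for a recent account). Seidel's algorithm [17] takes $O(d^3v\log n)$ time plus the time for $n$ linear programs, with a space bound of $O(n^{\lfloor d/2\rfloor})$.

For fixed $d$, Matoušek [13] reduced the cost of Seidel's linear programs to $O(n^{2-2/(\lfloor d/2\rfloor+1)+\epsilon})$, and Chan [4] accelerated the ratio test with ray shooting structures. Such a structure of size $m$ answers a query in time roughly $n/m^{1/\lfloor d/2\rfloor}$. The saving in the exponent thus vanishes as $d$ grows, if $m$ is a fixed power of $n$. We know of no earlier algorithm for all non-degenerate inputs that has space polynomial in $n$ and $d$ and amortized cost $d^{O(1)}n^{1-\epsilon}$ per vertex, for an absolute constant $\epsilon>0$. Some restriction on degeneracy is needed, since general polyhedra admit no output-polynomial algorithm unless P = NP [12].

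Several of our tools are borrowed. The sweep is Seidel's, in dual form, and the treatment of missed edges is that of Avis and Fukuda. The random selection and its second moment analysis are adapted from the Chosen Path method of Christiani and Pagh [6] for set similarity search; a version that stops adaptively appears in [7]. For integer data we also use Radzik's analysis of Newton's method [16] and Aldous's local search from a random sample [1]. What is new is the decomposition of the enumeration into sampled small faces, the rule that assigns each vertex to one of them or to reverse search, and the resulting bounds.

Section 2 introduces notation and the reductions. Section 3 gives the algorithm and Section 4 its complexity. Section 5 contains a small example.

## 2. Faces and Edges

Except in Section 4.2, we count arithmetic operations and comparisons on real numbers, and drawing a uniform random integer from a given range takes unit time.

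### 2.1. Vertex enumeration for polyhedra

Let $d\ge2$ and
$$P=\{x\in R^d : a_ix\le b_i,\ i=1,\dots,n\}.$$
We assume that one vertex is given and that the system is *non-degenerate*: every vertex $y$ satisfies exactly $d$ of the inequalities as equations. Their indices form the *basis* $B(y)$. The polyhedron may be unbounded and some inequalities may be redundant. We take the $d$ slacks that vanish at the given vertex as coordinates. Then this vertex is $0$, and the system includes $x\ge0$. The transformation costs $O(nd^2)$, and $O(d^2)$ for each vertex printed.

For a set $A$ of indices, let $F_A$ be the face on which the inequalities in $A$ are tight, and let $v_A$ be its number of vertices. By non-degeneracy, a non-empty $F_A$ has dimension $d-|A|$, and no other inequality is tight on all of it. We identify an edge, bounded or not, with its set $e$ of $d-1$ tight indices. It lies in $F_A$ if and only if $A\subseteq e$. The edges of $F_A$ at a vertex $y$ are the sets $B(y)-j$ with $j\in B(y)-A$.

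With a vertex $y$ we keep the inverse of the matrix with rows $a_j$, $j\in B(y)$. Its columns give the directions of the edges at $y$. A *ratio test* finds the other end of an edge in $O(nd)$ time. If the index that enters the basis is already known, the new vertex and its inverse take only $O(d^2)$ time.

Call a point *basic* if it is the intersection of $d$ independent bounding hyperplanes, whether or not it lies in $P$. Define the *height*
$$h(x)=M^{d-1}x_1+M^{d-2}x_2+\dots+x_d .$$
Here $M$ is so large that $h$ orders the basic points lexicographically, and the sign of $h$ on each edge direction is that of its first non-zero coordinate. Heights of basic points can thus be compared in $O(d)$ time without knowing $M$.

The sets $P\cap\{h\le t\}$ are bounded, so each non-empty face has a unique lowest point, which is a vertex. An edge at a vertex is either an *up edge* or a *down edge*. Every vertex of a face other than the lowest has a down edge in that face. The *parent edge* of a vertex $y\ne0$ is the down edge $B(y)-j$ of $P$ with the least $j$. The parent edges form a spanning tree rooted at $0$.

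### 2.2. Facet enumeration of the convex hull

Let $q_1,\dots,q_n$ affinely span $R^d$, and suppose that every facet of their hull contains exactly $d$ of them. Move their centroid to the origin. The system $q_ix\le1$ is then non-degenerate, and its vertices correspond to the facets of the hull. A first vertex is reached from the origin by $d$ ratio tests, in $O(nd^2)$ time. All our results therefore apply to this problem.

### 2.3. Linear programming

We need a routine that finds the lowest point of $F_A$ or reports that $F_A$ is empty. Let $\Lambda$ be a known bound on its expected time and its space. We assume that $\Lambda\ge nd$ and $\log\Lambda=O(d+\log n)$. The following choices are available.

* For fixed $d$, Megiddo's deterministic algorithm [15] gives $\Lambda=O(n)$.
* For every $d$, the algorithms of [8] and [14] give $\Lambda=O(d^2n+e^{O(\sqrt{d\log d})})$.
* The recent preprint [18], which sharpens a 2026 result of OpenAI, solves a real linear program with $m$ constraints and $N$ variables deterministically in $O(Nm^2+m^{50})$ operations. Apply it to the duals of the $d$ programs that minimize $x_1,\dots,x_d$ in turn. This gives $\Lambda=O(nd^3+d^{51})$.

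The last result is used only to conclude that $\Lambda$ is polynomial for real data.

## 3. Enumeration of Vertices

### 3.1. Sweeping a Face

We describe Seidel's method in the form that we need. Let $F=F_A$ have dimension $k\ge1$. Its vertices are processed in order of height, starting with the lowest. An edge of $F$ is *live* if its lower end has been processed and its upper end, if it has one, has not.

Let $t$ be greater than the height of every processed vertex and less than that of every other vertex. The section $F\cap\{h=t\}$ is a polytope. Its vertices lie on the live edges and its edges lie in 2-faces of $F$. Hence a 2-face of $F$ that contains a live edge contains exactly one other. We call two such edges *neighbours*. Each live edge keeps pointers to its $k-1$ neighbours.

Let $e$ be a live edge with upward direction $w$. To *offer* an index $i$ to $e$ is to compute, if $a_iw>0$, the point where the line of $e$ meets the hyperplane $a_ix=b_i$. The lowest point found in this way is the *key* of $e$, and is stored with its index. A key is never lower than the upper end of its edge, and an unbounded edge never gets one. If the key is the upper end, then by non-degeneracy its index is the one that enters the basis there. Whenever $e$ and $e'$ become neighbours, we offer the index in $e'-e$ to $e$, and the index in $e-e'$ to $e'$.

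A vertex $y$ is an *entry vertex for $i$* if $B(y)-i$ is its only down edge in $F$. It then has no down edge in $F_{A+i}$, so it is the lowest point of that face. We shall arrange that the following holds before each step.

**Entry Condition.** If the lowest unprocessed vertex is an entry vertex for $i$, then $i$ has been offered to its down edge.

**Proposition 3.1.** Assume the entry condition. If all vertices of $F$ have been processed, then no live edge has a key. Otherwise the lowest key is the lowest unprocessed vertex $y$, and every edge with this key ends at $y$.

**Proof:** In the first case all live edges are unbounded. In the second, all down edges of $y$ in $F$ are live. If there is only one, it has key $y$ by the entry condition. If $B(y)-i$ and $B(y)-j$ are two of them, they are neighbours in the 2-face indexed by $B(y)-i-j$. Then $i$ has been offered to $B(y)-i$, which therefore has key $y$. Finally, each key is at least as high as the upper end of its edge, and this end is either $y$ or a higher vertex. □

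A step takes an edge with the lowest key $y$, and computes $B=B(y)$ and its inverse. The other down edges of $y$ are among the neighbours of this edge. We delete all the down edges and insert the up edges, which are pairwise neighbours. If $B-j$ is a down edge and $B-u$ an up edge, then $B-u$ inherits the neighbour of $B-j$ in the 2-face indexed by $B-j-u$. No other pointers change.

The entry condition can be ensured by a table. Before the sweep, we find the lowest point $z_i$ of each non-empty $F_{A+i}$, $i\notin A$, and sort the pairs $(B(z_i)-i,\ i)$. When an edge becomes live, we look it up and offer it the indices paired with it. There are at most two of these.

Procedure $sweep(A,T)$ carries out this process. It *succeeds* if $v_A\le T$, and then returns the vertices with their bases and inverses. Otherwise it *fails* after $T$ vertices and releases its storage.

A step involves one update of an inverse, $O(k^2)$ offers, and $O(k)$ deletions and table searches. We keep the keys in a Fibonacci heap [10], where inserting or lowering a key takes $O(1)$ amortized comparisons and a deletion takes logarithmically many. We shall always have $\log T=O(d+\log n)$. With
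$$\alpha=d(d+\log n),$$
the steps of a sweep take total time
$$O(\alpha k\min(v_A,T)) \tag{3.1}$$
and space $O(d^2T)$. We call the remaining work the *overhead*. It consists of testing whether $F_A$ is empty, finding its lowest vertex with its inverse, and building the table. It takes expected time $O(n\Lambda)$ and space $O(\Lambda)$.

### 3.2. Selecting Faces

A *chain* is a sequence of at most $d-1$ distinct indices. We use the same symbol for a chain and for its set of indices, and we count a chain among its own prefixes. A *trial* is a table of independent uniform random residues
$$\tau_{l,m}(i) \pmod{d-l},\qquad 1\le m\le l\le d-1,\quad 1\le i\le n .$$
A chain $(i_1,\dots,i_l)$ *passes* if
$$\tau_{l,1}(i_1)+\dots+\tau_{l,l}(i_l)\equiv0\pmod{d-l}.$$
It is *selected* if all its non-empty prefixes pass. The empty chain is always selected.

Tests for different lengths use disjoint parts of the table. Two distinct chains of the same length differ in some position, so each of their sums has a term that is absent from the other. They therefore pass independently, each with probability $1/(d-l)$.

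**Proposition 3.2.** Let $e$ be a set of $d-1$ indices, and consider one trial.

(a) Let $\mathcal C$ be a fixed family of chains in $e$, none a prefix of another. The expected number of selected members of $\mathcal C$ is at most 1.

(b) Given that a fixed chain $\pi$ in $e$ is selected, the expected number of selected chains of length $l$ in $e$ is at most $l+1$.

(c) With probability at least $1/d$, some ordering of $e$ is selected.

**Proof:** A chain of length $l$ is selected with probability
$$p_l=\frac1{(d-1)(d-2)\cdots(d-l)},\qquad p_0=1 .$$
For a chain in $e$, this is also the probability that it is a prefix of a uniformly random ordering of $e$. An ordering has at most one prefix in $\mathcal C$, which proves (a).

Let $\sigma$ be a chain of length $l$ in $e$ whose longest common prefix with $\pi$ has length $j$. By the independence noted above, the conditional probability that $\sigma$ is selected is $p_l/p_j$. For each $j$ there are at most $p_j/p_l$ such chains. Summing over $j=0,\dots,l$ proves (b).

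Let $Z$ be the number of selected orderings of $e$. Then $\mathbb E Z=(d-1)!\,p_{d-1}=1$. By (b),
$$\mathbb E Z^2=\sum_\pi\Pr(\pi\text{ selected})\ \mathbb E(Z\mid\pi\text{ selected})\le d ,$$
where $\pi$ runs over the orderings of $e$. The Cauchy–Schwarz inequality gives $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/d$. □

We draw $R=\lceil d\ln n\rceil$ independent trials. An edge $e$ is *covered* if some ordering $\pi$ of $e$ is selected in some trial $r$. Its *label* is then the lexicographically first such pair $(r,\pi)$. By part (c),
$$\Pr(e\text{ is not covered})\le(1-1/d)^R\le1/n. \tag{3.2}$$

To find the label of $e$, or to learn that it has none, we search the selected chains in $e$ depth first, in each trial. The extensions of a chain share all but the last term of their sums, so together they can be tested in $O(d)$ time. By part (a), applied to each length, a trial has at most $d$ selected chains in $e$ on average. A label therefore takes expected time
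$$O(Rd^2). \tag{3.3}$$
This remains true if we condition on a given chain in $e$ being selected in a given trial. Indeed, by part (b) that trial then contributes $O(d^3)=O(Rd^2)$, and the other trials are unaffected.

### 3.3. The Enumeration Procedure

If the covered edges are removed from the tree of parent edges, it falls into subtrees. Their roots are $0$ and the vertices whose parent edge is covered. Procedure $expand(y)$ prints the subtree with root $y$ by reverse search [3], as follows.

On first reaching a vertex $x$, it prints $x$ and examines the up edges $B(x)-j$ in order of $j$. A covered edge is skipped. On an uncovered edge, a ratio test finds the upper end $x'$, if there is one. The search moves to $x'$ if this edge is the parent edge of $x'$. It later returns by a ratio test down the same edge, which also recovers $j$, so no stack is needed.

The whole algorithm is shown in Figure 3.1. It has an integer parameter $S\ge n$, which controls the space. The limit $T$ of a sweep lies between $S$ and $dS$. It is chosen at random in order to reduce the time lost in sweeps that fail.

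```
procedure enumerate;
    if sweep(empty set, S) succeeds then print the vertices returned
    else begin
        draw R trials;
        expand(0);
        for r := 1 to R do descend(r, empty chain);
    end;

procedure descend(r, σ);
    if F_σ is not empty then begin
        draw ρ uniformly from {1, ..., d};  T := floor(dS/ρ);
        if sweep(σ, T) succeeds then                  /* σ is a leaf */
            for each vertex y ≠ 0 of F_σ do begin
                e := the parent edge of y in P;
                if σ ⊆ e then
                    if e has a label (r, π) with σ a prefix of π
                        then expand(y);
            end
        else                                          /* σ is a branch */
            for each i not in σ such that (σ, i) passes in trial r do
                descend(r, (σ, i));
    end;
```

Figure 3.1

A chain of length $d-1$ defines a face with at most $2\le S$ vertices, so it is never a branch. The recursion therefore has depth at most $d$.

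**Proposition 3.3.** For every outcome of the random choices, *enumerate* prints each vertex of $P$ exactly once.

**Proof:** This is clear if the first sweep succeeds. Otherwise we must show that *descend* calls $expand(y)$ once if the parent edge $e$ of $y$ is covered, and never if it is not. The second statement is immediate.

Let $e$ have label $(r,\pi)$. The call can be made only in trial $r$, at a leaf that is a prefix of $\pi$. Every prefix of $\pi$ is selected in this trial, and its face contains $e$. The recursion therefore follows the prefixes of $\pi$ until one of them is a leaf, which happens at $\pi$ at the latest, and it visits no longer prefix. The face of this unique leaf contains $y$, and $expand(y)$ is called there. □

## 4. Complexity

We first bound everything except the overhead. We may suppose that a limit $T_\sigma$ is drawn in advance for every chain in every trial, independently of the tables. Write $k_\sigma=d-|\sigma|$. The *weight* $\omega_\sigma=k_\sigma v_\sigma$ counts the pairs $(y,e)$ in which $e$ is an edge of $F_\sigma$ and $y$ is an end of $e$. The polyhedron $P$ has $dv$ such pairs. Let $H=1+\frac12+\dots+\frac1d$.

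**Proposition 4.1.** In each trial:

(a) the expected total weight of the leaves is at most $dv$;

(b) the expected total weight of the branches is at most $d^2v$;

(c) the expected sum of $k_\sigma T_\sigma$ over the branches is at most $3Hdv$.

**Proof:** Fix the limits and an edge $e$. Let $\mathcal C_e$ consist of the chains $\sigma$ in $e$ that satisfy $v_\sigma\le T_\sigma$ and have no shorter prefix with this property. The leaves contained in $e$ are exactly the selected members of $\mathcal C_e$. By Proposition 3.2(a) their expected number is at most 1. Summing over the pairs $(y,e)$ proves (a). Every branch is selected, and $e$ contains at most $d$ selected chains on average, which proves (b).

For (c), condition on *descend* being called with $\sigma$. This event is independent of $T_\sigma$, and $\mathbb ET_\sigma\le SH$. If $v_\sigma\le S$, then $\sigma$ is not a branch. If $v_\sigma>dS$, then it is certainly a branch, and $k_\sigma SH\le H\omega_\sigma/d$. By (b), chains of this kind contribute at most $Hdv$.

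If $S<v_\sigma\le dS$, then $\sigma$ is a leaf with probability
$$\frac{\lfloor dS/v_\sigma\rfloor}{d}\ \ge\ \frac{S}{2v_\sigma}.$$
So $k_\sigma SH$ is at most $2H\omega_\sigma$ times this probability. By (a), these chains contribute at most $2Hdv$. □

**Proposition 4.2.** Let $S\ge n$ and $\log S=O(d+\log n)$. Apart from the overhead, *enumerate* takes expected time $O(d^4v\log^2n)$ and space $O(d^3S+nd^3\log n)$.

**Proof:** By (3.1) the first sweep takes time $O(\alpha dv)$, which is within the bound. Suppose that it fails, so that $v>S\ge n$. Drawing the trials takes time $O(Rnd^2)=O(d^3v\log n)$.

By (3.1) and Proposition 4.1(a) and (c), the other sweeps take expected time
$$O(R\alpha Hdv)=O\big(d^3(d+\log n)\,v\log n\log d\big)=O(d^4v\log^2n),$$
since $d\le n$. This also pays for finding and testing the parent edges at a leaf, at $O(d^2)$ per vertex. It pays as well for testing the extensions of a branch, which takes $O(n)=O(T_\sigma)$ time.

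Next consider the labels computed in *descend*. Fix the limits, a trial, and a vertex $y\ne0$ with parent edge $e$. The label of $e$ is computed once for each selected member of $\mathcal C_e$. The selection probabilities sum to at most 1, and (3.3) holds conditionally on each selection. The expected cost is thus $O(Rd^2)$. Over all trials and vertices it is $O(R^2d^2v)=O(d^4v\log^2n)$.

By Proposition 3.3, the calls of *expand* together examine each edge of $P$ once, from its lower end. There are at most $dv$ edges, so their labels take expected time $O(Rd^3v)$. By (3.2) the expected number of uncovered edges is at most $dv/n$. Each causes at most two ratio tests and $O(d^2)$ further work, for an expected total of $O(d^2v)$.

Only one sweep is held in storage at a time, and it occupies $O(d^2\cdot dS)$ space. The tables occupy $O(Rnd^2)$, which also covers the input and the recursion. □

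### 4.1. Real Data

**Theorem 4.3.** Let $P$ be given by a non-degenerate system of $n$ inequalities in $R^d$ and one vertex, and let $\Lambda$ be as in Section 2.3. The $v$ vertices of $P$ can be listed, each exactly once, in expected time
$$O(d^4v\log^2n+n\Lambda)$$
and space $O(d^2n^2\Lambda)$. With the linear programming algorithm of [18], the expected time is $O(d^4v\log^2n)+n^2d^{O(1)}$ and the space is $n^3d^{O(1)}$. The same bounds hold for the $v$ facets of the convex hull of $n$ points spanning $R^d$, if every facet contains exactly $d$ of them.

**Proof:** Take $S=\lceil n^2\Lambda/d\rceil$. Proposition 4.2 gives the space bound and leaves only the overhead to be counted. For the first sweep it is $O(n\Lambda)$.

If that sweep fails, then $v>S$. Every branch has weight greater than $S$, so by Proposition 4.1(b) a trial has at most $d^2v/S$ branches on average. The expected number of calls of *descend* in a trial is therefore at most $1+nd^2v/S\le2nd^2v/S$. Their expected overhead, over all trials, is
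$$O\Big(R\cdot\frac{nd^2v}{S}\cdot n\Lambda\Big)=O(Rd^3v)=O(d^4v\log n).$$
The statement on convex hulls follows from Section 2.2. □

In fixed dimension no sampling is needed, and we obtain Seidel's time bound with a space exponent that does not depend on $d$.

**Theorem 4.4.** For fixed $d$, the problems of Theorem 4.3 can be solved deterministically in $O(n^2+v\log n)$ time and $O(n^3)$ space.

**Proof:** Use a single trial, in which a chain passes if and only if it is increasing. Let every limit be $S=n^3$, and use Megiddo's algorithm. Proposition 3.3 is unaffected. Every edge is covered, and its label takes constant time to compute. An edge contains $2^{d-1}$ increasing chains, so the leaves and branches have total weight $O(v)$. By (3.1) the sweeps take $O(v\log n)$ time. There are $O(v/n^3)$ branches and hence $O(1+v/n^2)$ calls, each with overhead $O(n^2)$. □

### 4.2. Integer Data

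For integer data the overhead can be reduced, and smaller values of $S$ become useful. Suppose that the input consists of integers of at most $L$ bits, where $L\ge\log_2n$. In this subsection we count bit operations and bits of storage on a random access machine. The notation $O^*$ hides factors polynomial in $d$ and $L$.

By Cramer's rule, the transformed inequalities, the basic points, the inverses and the edge directions all have $O^*(1)$ bits per entry. So for an explicit $K=O^*(1)$, every non-zero coordinate of an edge direction, or of a difference of basic points, has absolute value between $2^{-K}$ and $2^K$. We may take $M=2^{2K+2}$ and evaluate $h$ exactly.

Clarkson's iterative algorithm [8] solves a linear program by an expected $O(d\log n)$ scans of the constraints and as many programs with $O(d^2)$ constraints. Solving the latter by the ellipsoid method [11], we find the lowest point of a face in $O^*(n)$ expected time and $O^*(n)$ space.

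We now ensure the entry condition without the table of Section 3.1. Let $y_1$ be the lowest vertex of $F=F_A$. An index in $B(y_1)$ has no entry vertex. For any other index $i$, put
$$g_i(t)=\min\{\,b_i-a_ix : x\in F,\ h(x)=t\,\}.$$
This function is non-negative, convex and piecewise linear on $h(F)$. If $i$ has an entry vertex $z$, then $h(z)$ is the first zero of $g_i$. We approach this zero by Newton's method, postponing each iteration until the sweep has reached the height that it needs.

For an edge $e$, let $\ell_e(t)$ be the slack of inequality $i$ at the point of height $t$ on the line of $e$. An inspection of $i$ at height $t$ proceeds as follows.

**Inspection Rule.**

(1) Find a live edge $e$ such that $\ell_e=g_i$ on $[t-\epsilon,t]$ for some $\epsilon>0$. Offer $i$ to $e$.

(2) If $\ell_e(t)>0$ and $\ell_e$ has negative slope, schedule the next inspection of $i$ at the zero of $\ell_e$. Otherwise schedule none.

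Just after $y_1$ is processed, each $i\notin B(y_1)$ is inspected at $t=h(y_1)$. This first inspection uses $[t,t+\epsilon]$ in step (1), and simply compares the edges at $y_1$. In either case convexity gives $\ell_e\le g_i$ on $h(F)$.

The scheduled inspections are kept in a heap. Before each step of the sweep, we repeatedly carry out the earliest one, as long as its height is at most that of the current lowest key. When there is no key, the latter height is taken to be infinite. The sweep ends when there is no live edge, or when there is neither a key nor a scheduled inspection.

**Proposition 4.5.** With this modification the entry condition holds. The overhead of $sweep(A,T)$ takes expected time $O^*(n+n\sqrt{v_A})$ and space $O^*(n+T)$.

**Proof:** We show that the following two statements are maintained.

(i) Every scheduled inspection is higher than the last processed vertex.

(ii) If $i$ has an unprocessed entry vertex $z$, then either $i$ has been offered to the down edge of $z$, or an inspection of $i$ is scheduled at height at most $h(z)$.

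Let $y$ be the lowest unprocessed vertex, if there is one. Suppose that no inspection is scheduled at height at most $h(y)$. Then (ii) gives the entry condition, and the lowest key is $y$ by Proposition 3.1. So the next action is to process $y$, which preserves (i) and (ii).

In the other case, since no key is lower than $y$, the next action is an inspection at a height $t\le h(y)$. By (i), the live edges describe the sections just below $t$, so the edge required in step (1) exists. The same is true if live edges remain but no unprocessed vertex does. A newly scheduled inspection is higher than $t$, so (i) is preserved.

To check (ii), let $z$ be an unprocessed entry vertex for the inspected index $i$. If $t<h(z)$, then
$$\ell_e(t)=g_i(t)>0,\qquad \ell_e(h(z))\le g_i(h(z))=0 .$$
The next inspection is therefore scheduled in $(t,h(z)]$. This argument also establishes (ii) after the first inspection. If $t=h(z)$, then the point of $e$ at height $t$ lies in $F_{A+i}$, and so it is the unique lowest point $z$ of that face. Thus $e$ is the down edge of $z$, and $i$ is offered to it.

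Next we count the inspections of $i$, using the argument of [16]. Take two consecutive ones, at heights $t<t'$, both of which schedule a successor. Let their functions $\ell_e,\ell_{e'}$ have values $g,g'$ at these heights and slopes $-\lambda,-\lambda'$. The numbers $g,g',\lambda,\lambda'$ are positive, and $t'-t=g/\lambda$. The inequality $\ell_{e'}(t)\le g_i(t)=g$ becomes
$$\frac{g'}{g}+\frac{\lambda'}{\lambda}\le1,\qquad\text{whence}\qquad g'\lambda'\le\frac{g\lambda}{4}.$$
Every inspection takes place at the height of a basic point. So each product $g\lambda$ is a positive rational with $O^*(1)$ bits, and $i$ is inspected $O^*(1)$ times.

It remains to implement step (1). Order the live edges by $\ell_e(t-\epsilon)$ for infinitesimal $\epsilon>0$, that is, by value at $t$ and then by the negative of the slope. This orders the vertices of a section by an affine function. An edge with no strictly better neighbour is therefore a minimum, and satisfies step (1).

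Keep the $m\le dv_A$ live edges in an array. As in [1], sample $s=\lceil\sqrt m\,\rceil$ of them independently, start from the best, and move to a strictly better neighbour as long as there is one. The number of moves is at most the number of edges strictly better than the whole sample. Its expectation is at most
$$\sum_{j=1}^m(1-j/m)^s\le\frac{m}{s+1}\le\sqrt m .$$
An inspection thus takes expected time $O^*(\sqrt{v_A})$. The rest of the overhead is one linear program and one matrix inversion. □

**Theorem 4.6.** Suppose that the input to either problem of Theorem 4.3 consists of $L$-bit integers, with $L\ge\log_2n$. For any integer $S$ with $n\le S\le n^3$, the problem can be solved in space $O^*(S)$ and expected time
$$O^*\Big(n\sqrt v+v\sqrt{n^3/S}\Big).$$

**Proof:** Use the modified sweep. By Proposition 4.2, everything but the overhead takes expected time $O^*(v)$ and space $O^*(S)$. By Proposition 4.5, the at most $R+1$ sweeps of $P$ itself have overhead $O^*(n\sqrt v)$.

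Every other call extends a branch $\sigma$ by an index $i$. A vertex of $F_\sigma$ lies in at most $d$ of the faces $F_{\sigma+i}$, and $v_\sigma>S\ge n$. By the Cauchy–Schwarz inequality,
$$\sum_{i\notin\sigma}\big(1+\sqrt{v_{\sigma+i}}\big)\le n+\sqrt{ndv_\sigma}\le2\sqrt{ndv_\sigma}\le2v_\sigma\sqrt{nd/S}.$$
The calls that extend $\sigma$ therefore have expected overhead $O^*(v_\sigma\sqrt{n^3/S})$. By Proposition 4.1(b), the expected sum of $v_\sigma$ over the branches of all trials is at most $Rd^2v=O^*(v)$. □

At $S=n$ this is the bound of reverse search, up to the hidden factors. At $S=n^{1+\epsilon}$, $0<\epsilon\le2$, the time is $O^*(n\sqrt v+n^{1-\epsilon/2}v)$. At $S=n^3$ it is $O^*(n\sqrt v+v)$.

## 5. Example

Let $P$ be the unit cube in $R^3$. The indices $1,2,3$ stand for $x_1,x_2,x_3\ge0$, and the indices $4,5,6$ for $x_1,x_2,x_3\le1$. Take $S=6$, so that the first sweep fails. For brevity we use one trial, and omit the trial number from the labels.

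A chain of length one passes with probability $1/2$, and a chain of length two always passes. Suppose that $(3)$ and $(5)$ are the chains of length one that pass. The parent edges are then labelled as follows.

| vertex | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|
| parent edge | {1,2} | {1,3} | {1,6} | {2,3} | {2,6} | {3,5} | {5,6} |
| label | none | (3,1) | none | (3,2) | none | (3,5) | (5,6) |

The call $expand(0)$ follows the uncovered parent edges and prints 000, 001, 101 and 011. Suppose that the empty chain receives the limit 6. It is then a branch, and $(3)$ and $(5)$ are leaves.

The sweep of the square $x_3=0$ starts at 000. The vertices 010 and 100 are entry vertices for 5 and 4, and are found from the table. Once they are processed, the edges $\{3,5\}$ and $\{3,4\}$ are neighbours, and their offers to each other produce 110. The labels for 010, 100 and 110 all begin with 3, so these vertices are printed.

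The sweep of the square $x_2=1$ returns 010, 011, 110 and 111. The parent edges of the first two do not lie in this square. The parent edge of 110 does, but its label begins with 3. Only 111 is printed, which completes the list.

## 6. Concluding Remarks

We have shown that, for non-degenerate inputs, the factor $n$ in the cost per vertex of reverse search is not forced by a polynomial bound on space. Theorem 4.3 improves on the time $O(ndv)$ when $n$ is large compared with $d^3\log^2n$ and $v$ is large compared with $\Lambda/d$. Compared with Seidel's algorithm, it gives up a factor $d\log n$ in the cost per vertex and removes the exponential storage.

Our bounds concern total time and not the delay between outputs. We have not treated degenerate systems or hyperplane arrangements.

The algorithm uses more than the $O(nd)$ space of reverse search. We do not know whether a cost of $d^{O(1)}n^{1-\epsilon}$ per vertex is possible within that space, or whether the trade-off of Theorem 4.6 holds for real data. It would also be of interest to replace the random trials by an explicit family of chains that covers every edge and overlaps only polynomially in $d$ and $\log n$. The increasing chains of Theorem 4.4 cover every edge, but their overlap is $2^{d-1}$.
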